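\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tth}{\tilde\theta}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcP}{\mathcal{P}}

\title{Optimal rates in time steps and samples for Dirac--Frenkel dynamics with inertia, given a Lipschitz parameter velocity}
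\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy that can be reached with $n$ time steps and $s$ collocation points per step when a smooth evolution problem is solved on a nonlinear parametrization whose Jacobian may be singular. We assume one-sided Lipschitz stability, pointwise bounded parameter gradients, and the existence of a Lipschitz parameter velocity, unknown to the algorithm, that matches the equation up to a defect $\delta$. Dirac--Frenkel time stepping with inertia, with the Jacobian evaluated half a step ahead, then has error $\mathcal O(\delta+n^{-2}+(ns)^{-1/2})$ with any prescribed probability less than one. The constant does not depend on the number of parameters, the rank, or the small singular values. In particular, one collocation point per step suffices for convergence up to $\delta$. For $\delta=0$ and an unrestricted number of parameters, no randomized algorithm with the same budget of evaluations has a better worst-case rate. On the same class of problems, every explicit Runge--Kutta method with nonnegative weights, applied to the uniformly sampled Tikhonov-regularized dynamics, has worst-case error at least of order $n^{-1}+s^{-1/2}$, for every regularization parameter.
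\end{abstract}

\section{Introduction}
Consider the evolution problem
\begin{equation}\label{eq:ode}
  \dot u(t)=F(u(t)),\qquad 0\le t\le 1,
\end{equation}
in a Hilbert space $H$, and an approximation $\Phi(\theta(t))$ with parameters $\theta(t)\in\R^p$, such as a neural network. Write $J(\theta)=D\Phi(\theta)$ and $f(\theta)=F(\Phi(\theta))$. Dirac--Frenkel methods, among them Neural Galerkin schemes \cite{BPV}, obtain the parameter velocity from the least-squares problem $J(\theta)v\approx f(\theta)$. This problem is usually singular or nearly so, and in high spatial dimension it is available only at sampled points. The cost of a simulation is therefore governed by the number $n$ of time steps and the number $s$ of points per step.

Raviola and Peherstorfer \cite{RP} introduced Dirac--Frenkel dynamics with inertia (DFI), in which each least-squares problem is anchored at the previous velocity. In their experiments DFI tolerates smaller sketches than Tikhonov regularization. They explain this by a scaling argument, which presupposes that the residuals are small and that consecutive velocities are close. Their error bounds are a posteriori and do not cover sketching, and they point out that the bounds do not by themselves imply convergence. This leaves open how much inertia can save, and whether the same savings are available without it.

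Error bounds for general singular parametrizations were developed by Feischl, Lasser, Lubich and Nick \cite{FLLN}, and by Lubich and Nick \cite{LN} for stiff problems. Their higher-order bounds contain a regularized defect $\Delta\ge\varepsilon|\dot\theta|$ and require $h\Delta\le c\varepsilon^2$, where $h$ is the step size and $\varepsilon$ the Tikhonov parameter. These two inequalities force $\Delta\ge h|\dot\theta|^2/c$, so the resulting bound is no better than first order when the parameters move at unit speed. The bounds for Dirac--Frenkel discretizations in \cite{dLL} involve the smallest singular value. Robust integrators for low-rank formats \cite{KLW,CEKL,HKS} reach higher order by using multilinear structure. The analysis of randomized time stepping in \cite{DSP} assumes full rank and contains a bias term that persists as $h\to0$. In optimization, the anchored least-squares step is the SPRING method \cite{GAL}, which has been studied as a sketch-and-project method in \cite{GHL}.

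We answer both questions under the following hypotheses. The data are smooth, $F$ is one-sided Lipschitz, $\nabla_\theta\Phi(\theta)(x)$ is bounded in $x$, and some Lipschitz vector field $w$ satisfies $\norm{J(\theta)w(\theta)-f(\theta)}\le\delta$ on a ball. The algorithm does not know $w$. We change the scheme of \cite{RP} in one place: $J$ and $f$ are evaluated at the look-ahead point $\theta_k+\frac h2v_k$. A step still costs one linear least-squares solve. For $\delta=0$, on the class $\mcP$ of such problems defined in Section~\ref{sec:lower}, the worst-case errors are as follows. All bounds hold with probability at least $3/4$.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Method & Worst-case error & Reference\\
\midrule
Tikhonov, explicit Runge--Kutta with weights $\ge0$ & $\gtrsim n^{-1}+s^{-1/2}$ & Proposition~\ref{prop:memoryless}\\
Euler DFI of \cite{RP} & $\lesssim n^{-1}+(ns)^{-1/2}$ & Corollary~\ref{cor:rates}\\
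Look-ahead DFI & $\lesssim n^{-2}+(ns)^{-1/2}$ & Corollary~\ref{cor:rates}\\
Any randomized algorithm & $\gtrsim n^{-2}+(ns)^{-1/2}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
Thus look-ahead DFI is minimax optimal on $\mcP$ for all $n\ge4$ and $s\ge1$ at once. Its sampling error depends on the total number of points along the trajectory. For the Tikhonov schemes it depends on the number of points in a single step. The general bound, Theorem~\ref{thm:main}, also allows $\delta>0$, importance sampling, and sketch sizes adapted to the effective dimension. If only a bounded velocity with small defect exists, with no continuity, we still obtain convergence up to the defect with one point per step, at a slower rate (Corollary~\ref{cor:nolip}).

The proof rests on two observations. First, anchoring bounds the sum of the \emph{squared} velocity increments, whatever sketches are drawn. Second, with the look-ahead point, the part of the local error that is linear in these increments telescopes, and only their squares remain. The first estimate adapts the energy inequality of adaptive filtering and online tracking \cite{HSK,HW} to a target that is moved by the iteration itself. The final rate has the same form as the optimal rate in smooth stochastic convex optimization \cite{Lan}, although no convexity of $\Phi$ is assumed here. The sources of our other tools are indicated where we use them.

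\section{Preliminaries and problem formulation}\label{sec:setting}
\subsection{Regularity of the problem}
We write $\norm{\cdot}$ for the norm of the real Hilbert space $H$ and $|\cdot|$ for Euclidean norms. To admit differential operators, let $V\subset H$ be a Banach space with $\norm{\cdot}\le\norm{\cdot}_V$, and let $F:V\to H$. We assume that \eqref{eq:ode} has a solution $u\in C^1([0,1];H)$ with values in $V$. Fix an initial parameter $\theta_0$ and set $B_\rho=\{\theta:|\theta-\theta_0|\le\rho\}$.

\begin{assumption}[Stability and smoothness]\label{ass:reg}
There are $\ell\ge0$ and a nondecreasing function $K:[0,\infty)\to[1,\infty)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $y,\tilde y\in V$ we have $\ip{y-\tilde y}{F(y)-F(\tilde y)}\le\ell\norm{y-\tilde y}^2$. If $y,\tilde y$ are within $V$-distance $\rho$ of $\Phi(\theta_0)$, then $\norm{F(y)-F(\tilde y)}\le K(\rho)\norm{y-\tilde y}_V$.
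\item $\Phi\in C^3(\R^p;V)$ and $f\in C^2(\R^p;V)$. On $B_\rho$, the operator norms of $D\Phi$, $D^2\Phi$, $D^3\Phi$, $Df$ and $D^2f$ are at most $K(\rho)$.
\end{enumerate}
\end{assumption}

For example, the one-dimensional periodic Allen--Cahn equation with a smooth periodic network satisfies this assumption with $H=L^2$ and $V=H^2$.

\subsection{Comparison fields}
Let $R,\Lambda\ge1$. We call $w:\R^p\to\R^p$ an \emph{$(R,\Lambda)$-field} if
\[
  |w(\theta)|\le R(1+|\theta-\theta_0|),\qquad |w(\theta)-w(\theta')|\le\Lambda|\theta-\theta'|
  \qquad\text{for all }\theta,\theta'.
\]
Its defect on $B_\rho$ is
\[
  \delta_w(\rho):=\sup_{\theta\in B_\rho}\norm{J(\theta)w(\theta)-f(\theta)} .
\]
The field appears only in the analysis, and it need not be a least-squares or minimum-norm velocity. Its existence is compatible with a singular Jacobian, as the following examples show.
\begin{itemize}
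\item For $\Phi(U,W)=UW^\top$ and $F(X)=AX+XB$, the field $w=(AU,B^\top W)$ has zero defect, at every rank.
\item For constant-speed transport and a periodic network with trainable input shifts, a constant field has zero defect, at every width and depth.
\item Let $\Phi(c,\theta')=\sum_jc_j\psi_j+\Phi_1(\theta')$ with orthonormal $\psi_j$ and an arbitrary smooth $\Phi_1$, and let $f$ be Lipschitz. The defect of $w=((\ip{\psi_j}{f})_j,0)$ is the distance of $f$ from the span of the $\psi_j$.
\end{itemize}
Perturbing $f$ by a term of norm at most $\delta$ increases the defect by at most $\delta$.

\subsection{Sketched residuals}
We use a uniform step size $h=1/n$ and set $t_k=kh$. At step $k$ the residual is measured through a linear map $S_k$. Without sketching, $S_k$ is the identity on $H$. For sampling we take $H=L^2(\Omega,\mu)$, with $\mu$ a probability measure, and assume that $\nabla_\theta\Phi(\theta)(x)$ and $f(\theta)(x)$ are jointly measurable. Let $\mcF_k$ be generated by the samples of steps $0,\dots,k-1$. Given $\mcF_k$, we draw independent points $x_1,\dots,x_s$ from a $\mu$-density $\pi_k>0$, which may depend on the past, and set
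\[
  S_ky=\Bigl(y(x_i)\big/\sqrt{s\,\pi_k(x_i)}\Bigr)_{i=1}^s\in\R^s .
\]
Uniform sampling means $\pi_k\equiv1$. We write $\norm{S_ky}$ also for the Euclidean norm. In all cases $\E[\norm{S_ky}^2\mid\mcF_k]=\norm{y}^2$ for $\mcF_k$-measurable $y$.

\section{Look-ahead time discretization of DFI}
The scheme has a regularization parameter $\eta>0$ and a memory parameter $\beta\in[0,1)$. It is stated in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Look-ahead DFI}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0$, $h=1/n$, $\eta>0$, $\beta\in[0,1)$; set $v_0=0$
\For{$k=0,\dots,n-1$}
\State Set $\tth_k=\theta_k+\frac h2v_k$, $J_k=J(\tth_k)$, $f_k=f(\tth_k)$, and draw $S_k$.
\State Let $v_{k+1}$ minimize $G_k(v):=\norm{S_k(J_kv-f_k)}^2+\eta^2|v-\beta v_k|^2$.
\State Set $\theta_{k+1}=\theta_k+hv_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Replacing the look-ahead point by $\tth_k=\theta_k$ gives the scheme of \cite{RP}, which we call \emph{Euler DFI}. We set
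\begin{equation}\label{eq:params}
  a:=1-\beta,\qquad \varepsilon:=\eta\sqrt{a},\qquad \Gamma_k:=G_k(v_{k+1}),\qquad r_k:=J_kv_{k+1}-f_k .
\end{equation}
Here $\varepsilon$ is the Tikhonov parameter of \cite{RP}, and $r_k$ is the full, unsketched residual. For one uniformly sampled point $x$, with $\varphi=\nabla_\theta\Phi(\tth_k)(x)$, the update is
\[
  v_{k+1}=\beta v_k+\frac{f_k(x)-\beta\varphi^\top v_k}{\eta^2+|\varphi|^2}\,\varphi ,
\]
which takes $\mathcal O(p)$ operations once $\varphi$ and $f_k(x)$ are known.

The look-ahead points satisfy the Adams--Bashforth recursion $\tth_{k+1}-\tth_k=\frac h2(3v_{k+1}-v_k)$. Classical multistep theory does not apply, because the velocities are not values of a vector field with bounded derivatives.

\section{A priori error analysis}\label{sec:upper}
Throughout this section Assumption~\ref{ass:reg} holds, $w$ is an $(R,\Lambda)$-field, $\alpha\in(0,1)$ is a failure probability, and
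\begin{equation}\label{eq:friction}
  4\Lambda h\le a\le1 .
\end{equation}
In particular $an\ge4$.

\subsection{Velocity bounds}
Set $w_j=w(\tth_j)$, and define
\[
  Z_k:=\sum_{j<k}\norm{S_j(J_jw_j-f_j)}^2,\qquad
  \mcA_k:=\{Z_k\le 3n\varepsilon^2/\alpha\}\in\mcF_k .
\]
The events $\mcA_k$ decrease in $k$. The next lemma holds for every realization of the sketches, and for both versions of the scheme.

\begin{lemma}[Boundedness and coherence of the velocities]\label{lem:velocity}
There are constants $\rho_*$ and $C$, depending only on $R$ and $\alpha$, such that on $\mcA_k$, for $0\le k\le n$,
\begin{gather}
  \tfrac32h\sum_{j\le k}|v_j|\le\rho_*,\qquad h\sum_{j\le k}|v_j|^2\le C,\label{eq:v1}\\
  \max_{j\le k}|v_j|^2+\sum_{j<k}|v_{j+1}-v_j|^2\le C\,an,\label{eq:v2}\\
  \sum_{j\le k}\Gamma_j\le Cn\varepsilon^2+Z_{k+1}\qquad\text{if }k<n.\label{eq:v3}
\end{gather}
In particular, $\theta_j$ and $\theta_j+\frac h2v_j$ belong to $B_{\rho_*}$ for $j\le k$.
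\end{lemma}

\begin{proof}
Put $v_{-1}=0$ and $\tth_{-2}=\tth_{-1}=\theta_0$. Let
\[
  e_j:=v_j-w_{j-1},\qquad \rho_j:=1+\max_{i\le j}|\tth_i-\theta_0| ,
\]
so that $|w_i|\le R\rho_j$ for $i\le j$. For both schemes and $j\ge0$ we have $|\tth_j-\tth_{j-1}|\le\frac h2(3|v_j|+|v_{j-1}|)$. Hence \eqref{eq:friction} gives
\[
  |w_j-w_{j-1}|\le\tfrac{3a}8|e_j|+\tfrac a8|e_{j-1}|+\tfrac a2R\rho_j .
\]
Since $\beta v_j-w_j=\beta e_j-aw_{j-1}-(w_j-w_{j-1})$, it follows that
\[
  |\beta v_j-w_j|\le\bigl(1-\tfrac{5a}8\bigr)|e_j|+\tfrac a8|e_{j-1}|+\tfrac a2\,(3R\rho_j).
\]
The three weights sum to one, so by convexity
\begin{equation}\label{eq:anchor}
  |\beta v_j-w_j|^2\le\bigl(1-\tfrac{5a}8\bigr)|e_j|^2+\tfrac a8|e_{j-1}|^2+\tfrac{9a}2R^2\rho_j^2 .
\end{equation}
The quadratic $G_j$ has Hessian at least $2\eta^2I$ and minimizer $v_{j+1}$. Therefore
\[
  \Gamma_j+\eta^2|e_{j+1}|^2\le G_j(w_j)=\norm{S_j(J_jw_j-f_j)}^2+\eta^2|\beta v_j-w_j|^2 .
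\]
We insert \eqref{eq:anchor}, set $L_j:=|e_j|^2+\frac a8|e_{j-1}|^2$, and sum over $j<i$. For every $i\le n$ this gives
\begin{equation}\label{eq:energy}
  L_i+\frac a2\sum_{j<i}|e_j|^2+\frac1{\eta^2}\sum_{j<i}\Gamma_j
  \le L_0+\frac{9a}2R^2\sum_{j<i}\rho_j^2+\frac{Z_i}{\eta^2}.
\end{equation}
Note that $L_0\le\frac98R^2\le anR^2$.

On $\mcA_k$ and for $i\le k$ we have $Z_i/\eta^2\le3an/\alpha$. The right-hand side of \eqref{eq:energy} is then at most $Can(1+h\sum_{j<i}\rho_j^2)$. Using $L_i\ge\frac a2|e_i|^2$, $v_0=0$, and $|v_j|\le|e_j|+R\rho_{j-1}$ for $j\ge1$, we obtain
\begin{equation}\label{eq:gronwall}
  h\sum_{j\le i}|v_j|^2\le C\Bigl(1+h\sum_{j<i}\rho_j^2\Bigr).
\end{equation}
On the other hand,
\[
  \rho_i\le1+\tfrac32h\sum_{j\le i}|v_j|\le1+\tfrac32\Bigl(h\sum_{j\le i}|v_j|^2\Bigr)^{1/2}.
\]
The discrete Gronwall lemma now shows that $\rho_i\le C$ for $i\le k$, and \eqref{eq:v1} follows from \eqref{eq:gronwall}.

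Consequently the right-hand side of \eqref{eq:energy} is at most $Can$ for $i\le k$. This bounds $|e_i|^2$ and $\eta^{-2}\sum_{j<k}\Gamma_j$ by $Can$. Together with
\[
  |v_{j+1}-v_j|^2\le2|v_{j+1}-\beta v_j|^2+2a^2|v_j|^2\le2\Gamma_j/\eta^2+2a|v_j|^2
\]
and \eqref{eq:v1}, it proves \eqref{eq:v2}. Finally, \eqref{eq:v3} is \eqref{eq:energy} for $i=k+1$, multiplied by $\eta^2$.
\end{proof}

\subsection{From sketched to full residuals}
Let $\varphi_k(x):=\nabla_\theta\Phi(\tth_k)(x)/\sqrt{\pi_k(x)}$ and $M_k:=J_k^*J_k+\eta^2I$. We consider three cases. In the last two, the pointwise bound is required for $\mu$-almost every $x$ whenever $\tth_k\in B_{\rho_*}$.
\begin{enumerate}[label=(S\arabic*),start=0]
\item No sketching.
\item Sampling with $|\varphi_k(x)|\le K(\rho_*)$ and $s\eta^2\ge1$.
\item Sampling with $\varphi_k(x)^\top M_k^{-1}\varphi_k(x)\le d$ for some $d\ge1$, and $s\ge40\,d\log(24dn/\alpha)$.
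\end{enumerate}
Case (S1) allows $s=1$. In this case the sketch does not embed the range of $J_k$, and we use a leave-one-out argument of the kind developed in \cite{BE,MR}. For (S2) we use the following result \cite[Theorem~7.7.1]{Tropp}. Let $X_j$ be independent centered symmetric random matrices with $\lambda_{\max}(X_j)\le L$, and let $\sum_j\E X_j^2\preceq W$. Then, for $t\ge\norm W^{1/2}+L/3$,
\begin{equation}\label{eq:tropp}
  \Prob\Bigl(\lambda_{\max}\bigl(\textstyle\sum_jX_j\bigr)\ge t\Bigr)
  \le4\,\frac{\operatorname{tr}W}{\norm W}\exp\Bigl(-\frac{t^2/2}{\norm W+Lt/3}\Bigr).
\end{equation}

\begin{lemma}[Control of the full residual]\label{lem:sketch}
Assume one of (S0)--(S2). There are events $\mcE_k$ such that, whenever $\tth_k\in B_{\rho_*}$,
\[
  \Prob(\mcE_k^c\mid\mcF_k)\le\frac{\alpha}{3n},\qquad
  \E\bigl[\one_{\mcE_k}\norm{r_k}^2\mid\mcF_k\bigr]\le\bigl(1+2K(\rho_*)^2\bigr)^2\,\E[\Gamma_k\mid\mcF_k].
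\]
\end{lemma}

\begin{proof}
In cases (S0) and (S1) we take $\mcE_k$ to be the sure event, and (S0) is immediate. All expectations below are conditional on $\mcF_k$. Write $K=K(\rho_*)$, $\phi_i=\varphi_k(x_i)$, and $r_i(v)=(J_kv-f_k)(x_i)/\sqrt{\pi_k(x_i)}$. Then
\[
  G_k(v)=\frac1s\sum_{i=1}^sr_i(v)^2+\eta^2|v-\beta v_k|^2 .
\]

\emph{Case (S1).} Let $v^-$ minimize this expression with the term $i=1$ deleted. Subtracting the two optimality conditions gives
\[
  \Bigl(\frac1s\sum_{i\ge2}\phi_i\phi_i^\top+\eta^2I\Bigr)(v_{k+1}-v^-)=-\frac1s\phi_1\,r_1(v_{k+1}).
\]
Since $s\eta^2\ge1$, we have $|v_{k+1}-v^-|\le K|r_1(v_{k+1})|$. Hence
\[
  |r_1(v^-)|\le(1+K^2)|r_1(v_{k+1})|,\qquad \norm{J_k(v_{k+1}-v^-)}\le K^2|r_1(v_{k+1})| .
\]
As $v^-$ is independent of $x_1$, we have $\E\norm{J_kv^--f_k}^2=\E\, r_1(v^-)^2$. Minkowski's inequality yields $\E\norm{r_k}^2\le(1+2K^2)^2\,\E\, r_1(v_{k+1})^2$. By symmetry of the samples, $\E\, r_1(v_{k+1})^2=\E\norm{S_kr_k}^2\le\E\Gamma_k$.

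\emph{Case (S2).} Note that $s\ge40d$. Let $\widehat M=\frac1s\sum_i\phi_i\phi_i^\top+\eta^2I$, and define
\[
  \mcE_k=\{\widehat M\succeq\tfrac12M_k\},\qquad
  \mcE^{(i)}=\{\widehat M-\tfrac1s\phi_i\phi_i^\top\succeq\tfrac12M_k\}\subset\mcE_k .
\]
Set $\psi_j=M_k^{-1/2}\phi_j$ and $B=\E\,\psi_j\psi_j^\top=I-\eta^2M_k^{-1}$. Then $0\preceq B\preceq I$, $|\psi_j|^2\le d$, and $\operatorname{tr}B\le d$. With $X_j=(B-\psi_j\psi_j^\top)/s$,
\[
  M_k^{-1/2}\bigl(\widehat M-\tfrac1s\phi_i\phi_i^\top\bigr)M_k^{-1/2}
  =I-B+\frac1s\sum_{j\ne i}\psi_j\psi_j^\top=I-\frac Bs-\sum_{j\ne i}X_j .
\]
If $\norm B\le\frac12$, the event $\mcE^{(i)}$ is sure. Otherwise we apply \eqref{eq:tropp} with $L=1/s$, $W=dB/s$ and $t=\frac14$, which gives
\[
  1-\Prob(\mcE^{(i)})\le8d\,e^{-s/(40d)}\le\alpha/(3n).
\]

Let $v^*$ minimize the unsketched objective $G^*(v)=\norm{J_kv-f_k}^2+\eta^2|v-\beta v_k|^2$, and let $\Gamma^*=G^*(v^*)$. The vector $\xi=\frac12\nabla G_k(v^*)$ has mean zero. Its random part is the average of the independent vectors $\phi_ir_i(v^*)$, so $\E\,\xi^\top M_k^{-1}\xi\le(d/s)\Gamma^*\le\Gamma^*/40$. With $y=v_{k+1}-v^*=-\widehat M^{-1}\xi$ we have
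\[
  \norm{r_k}^2\le G^*(v_{k+1})=\Gamma^*+y^\top M_ky,\qquad \Gamma_k=G_k(v^*)-\xi^\top\widehat M^{-1}\xi .
\]
On $\mcE_k$ we have $y^\top M_ky\le2\xi^\top\widehat M^{-1}\xi\le4\xi^\top M_k^{-1}\xi$. Thus $\E[\one_{\mcE_k}\norm{r_k}^2]\le\frac{11}{10}\Gamma^*$.

The event $\mcE^{(i)}$ is independent of $x_i$ and has probability at least $\frac23$, so $\E[\one_{\mcE_k}G_k(v^*)]\ge\frac23\Gamma^*$. Therefore $\E\Gamma_k\ge(\frac23-\frac1{20})\Gamma^*$, and the claim holds with the constant $2$.
\end{proof}

\subsection{Accumulation of the local errors}
The next lemma is deterministic, and it holds for arbitrary velocities.

\begin{lemma}[Telescoping of the local errors]\label{lem:telescope}
Let $v_0=0$, let $v_1,\dots,v_n\in\R^p$, and set $\theta_{k+1}=\theta_k+hv_{k+1}$ and $\tth_k=\theta_k+\frac h2v_k$. Suppose that all these points lie in $B_\rho$. Put
\[
  r_k=J(\tth_k)v_{k+1}-f(\tth_k),\qquad z_k=v_{k+1}-v_k,\qquad \nu_k=1+|v_k|+|v_{k+1}| .
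\]
Then, with $C$ depending only on $\rho$, $\ell$ and $K$,
\begin{align*}
  \max_{k\le n}\norm{\Phi(\theta_k)-u(t_k)}\le{}& e^\ell\norm{\Phi(\theta_0)-u(0)}\\
  &+C\Bigl(h\sum_{k<n}\norm{r_k}+h^2\sum_{k<n}|z_k|^2+h^2\max_{k<n}\nu_k^2+h^3\sum_{k<n}\nu_k^3\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $\theta(t)$ be the piecewise linear interpolant of the $\theta_k$, and let $\bar\theta_k=\theta_k+\frac h2v_{k+1}=\tth_k+\frac h2z_k$. Write $Q_k=D^2\Phi(\theta_k)$. Taylor expansion, first at $\bar\theta_k$ and then from $\tth_k$ to $\bar\theta_k$, gives
\begin{align*}
  \Phi(\theta_{k+1})-\Phi(\theta_k)-\int_{t_k}^{t_{k+1}}\!f(\theta(t))\,dt
  &=h\bigl(J(\bar\theta_k)v_{k+1}-f(\bar\theta_k)\bigr)+\mathcal O(h^3\nu_k^3)\\
  &=hr_k+\frac{h^2}2\bigl(Q_k[z_k,v_{k+1}]-Df(\theta_k)z_k\bigr)+\mathcal O(h^3\nu_k^3).
\end{align*}
Define $g(\theta,v):=\frac14D^2\Phi(\theta)[v,v]-\frac12Df(\theta)v\in V$. By the identity
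\[
  2Q_k[z_k,v_{k+1}]=Q_k[v_{k+1},v_{k+1}]-Q_k[v_k,v_k]+Q_k[z_k,z_k],
\]
the $h^2$ term above equals $h^2\bigl(g(\theta_k,v_{k+1})-g(\theta_k,v_k)\bigr)+\frac{h^2}4Q_k[z_k,z_k]$. Moreover, $g(\theta_k,v_{k+1})=g(\theta_{k+1},v_{k+1})+\mathcal O(h\nu_k^3)$. The corrected states $y_k:=\Phi(\theta_k)-h^2g(\theta_k,v_k)$ therefore satisfy $y_0=\Phi(\theta_0)$ and
\[
  y_{k+1}-y_k=\int_{t_k}^{t_{k+1}}\!f(\theta(t))\,dt+E_k,\qquad
  \norm{E_k}\le h\norm{r_k}+Ch^2|z_k|^2+Ch^3\nu_k^3 .
\]

On $[t_k,t_{k+1}]$, connect them by the $V$-valued curve
\[
  y(t)=y_k+\int_{t_k}^tf(\theta(t'))\,dt'+\frac{t-t_k}hE_k .
\]
The difference $\zeta(t)=y(t)-\Phi(\theta(t))$ has $V$-norm at most $Ch^2\nu_k^2$ at both endpoints. Its second derivative is $Df(\theta(t))v_{k+1}-D^2\Phi(\theta(t))[v_{k+1},v_{k+1}]$, which has $V$-norm at most $C\nu_k^2$. Hence $\norm{\zeta(t)}_V\le Ch^2\nu_k^2$ on the whole interval.

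Since $h\nu_k\le1+4\rho$, both $y(t)$ and $\Phi(\theta(t))$ lie in a $V$-ball about $\Phi(\theta_0)$ whose radius depends only on $\rho$ and $K$. Assumption~\ref{ass:reg}(i) gives
\[
  \norm{\dot y-F(y)}=\norm{E_k/h+F(\Phi(\theta(t)))-F(y)}\le\norm{E_k}/h+Ch^2\nu_k^2 .
\]
The one-sided Lipschitz condition and Gronwall's lemma imply
\[
  \norm{y(t)-u(t)}\le e^\ell\Bigl(\norm{y_0-u(0)}+\int_0^1\norm{\dot y-F(y)}\,dt'\Bigr).
\]
Adding $\norm{\zeta(t_k)}$ completes the proof.
\end{proof}

\subsection{Global error}
Let
\[
  \operatorname{err}:=\max_{k\le n}\norm{\Phi(\theta_k)-u(t_k)}-e^\ell\norm{\Phi(\theta_0)-u(0)}
\]
denote the error in excess of the propagated initial error.

\begin{theorem}[A priori error bound]\label{thm:main}
Let Assumption~\ref{ass:reg} hold, let $w$ be an $(R,\Lambda)$-field, let $\alpha\in(0,1)$, and let $\rho_*=\rho_*(R,\alpha)$ be the radius in Lemma~\ref{lem:velocity}. Choose $\beta\in[0,1)$ and $\eta>0$ with
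\[
  1-\beta\ge4\Lambda h,\qquad \varepsilon=\eta\sqrt{1-\beta}\ge\delta_w(\rho_*),
\]
and assume one of (S0)--(S2). Then, with probability at least $1-\alpha$, look-ahead DFI satisfies
\begin{equation}\label{eq:main}
  \operatorname{err}\le C\bigl(\eta\sqrt{1-\beta}+(1-\beta)h\bigr).
\end{equation}
For Euler DFI the same bound holds with $h$ in place of $(1-\beta)h$. The constant $C$ depends only on $R$, $\alpha$, $\ell$ and $K$. In case (S0) the bounds are deterministic.
\end{theorem}

\begin{proof}
Let $k^*$ be the largest index below $n$ for which $\mcA_{k^*}$ holds, and set
\[
  Z:=\sum_{k<n}\one_{\mcA_k}\norm{S_k(J_kw_k-f_k)}^2=Z_{k^*+1}.
\]
On $\mcA_k\in\mcF_k$ we have $\tth_k\in B_{\rho_*}$, so $\E Z\le n\,\delta_w(\rho_*)^2\le n\varepsilon^2$. If $\mcA_n$ fails, then $Z>3n\varepsilon^2/\alpha$. By Markov's inequality, $\Prob(\mcA_n^c)\le\alpha/3$.

By \eqref{eq:v3} with $k=k^*$, we have $\sum_{k<n}\one_{\mcA_k}\Gamma_k\le Cn\varepsilon^2+Z$. Lemma~\ref{lem:sketch} then gives
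\[
  \E\sum_{k<n}\one_{\mcA_k\cap\mcE_k}\norm{r_k}^2\le Cn\varepsilon^2,\qquad
  \Prob\Bigl(\bigcup_{k<n}(\mcA_k\setminus\mcE_k)\Bigr)\le\frac\alpha3 .
\]
We apply Markov's inequality once more, with failure probability $\alpha/3$. It follows that, with probability at least $1-\alpha$, the event $\mcA_n$ holds and $h\sum_k\norm{r_k}^2\le C\varepsilon^2$.

On this event we use Lemma~\ref{lem:telescope} with $\rho=\rho_*$. By the Cauchy--Schwarz inequality, $h\sum_k\norm{r_k}\le C\varepsilon$. By \eqref{eq:v1} and \eqref{eq:v2},
\[
  h^2\sum_k|z_k|^2+h^2\max_k\nu_k^2\le Ch^2an=Cah,\qquad
  h^3\sum_k\nu_k^3\le h^2\max_k\nu_k\cdot h\sum_k\nu_k^2\le Cah .
\]
This proves \eqref{eq:main}.

For Euler DFI, the residual at $\theta_k+\frac h2v_k$ differs from the residual at $\theta_k$ by at most $Ch\nu_k^2$. This adds $Ch^2\sum_k\nu_k^2\le Ch$ to the bound. In case (S0) nothing is random, so a bound that holds with positive probability holds surely.
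\end{proof}

\begin{corollary}[Rates]\label{cor:rates}
Let Assumption~\ref{ass:reg} hold, let $w$ be an $(R,\Lambda)$-field, and let $\delta\ge\delta_w(\rho_*)$. Take $n\ge4\Lambda$ and $\beta=1-4\Lambda h$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Without sketching, and with $\eta^2=h^3+\delta^2/(4\Lambda h)$, look-ahead DFI satisfies
\[
  \operatorname{err}\le C(\delta+\Lambda n^{-2}).
\]
\item Suppose that $|\nabla_\theta\Phi(\theta)(x)|\le K(\rho_*)$ for $\theta\in B_{\rho_*}$. With any number $s\ge1$ of uniform samples per step, and with $\eta^2=1/s+\delta^2/(4\Lambda h)$, look-ahead DFI satisfies
\[
  \operatorname{err}\le C\Bigl(\delta+\frac{\Lambda}{n^2}+\sqrt{\frac{\Lambda}{ns}}\Bigr)
\]
with probability at least $1-\alpha$. For Euler DFI, $\Lambda/n^2$ is replaced by $1/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\varepsilon^2=4\Lambda h^4+\delta^2$. In (ii) we have $\varepsilon^2=4\Lambda/(ns)+\delta^2$, and (S1) holds. Apply Theorem~\ref{thm:main}.
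\end{proof}

Since $C$ does not depend on $\Lambda$, the Lipschitz hypothesis can be dropped at the price of a slower rate.

\begin{corollary}[Bounded velocities without continuity]\label{cor:nolip}
Let Assumption~\ref{ass:reg} hold, let $R_0\ge0$ and $\delta\in[0,1]$, and set $R=(1+R_0^2)^{1/2}$. Suppose that for every $\theta\in B_{\rho_*}$ we have $|\nabla_\theta\Phi(\theta)(x)|\le K(\rho_*)$, and that there is some $v$ with $|v|\le R_0$ and $\norm{J(\theta)v-f(\theta)}\le\delta$. Then for all $n\ge16RK(\rho_*)$ and $s\ge1$ there are $\beta$ and $\eta$ for which both schemes, with uniform sampling, satisfy
\[
  \operatorname{err}\le C\bigl(\delta+n^{-1}+(ns)^{-1/3}\bigr)
\]
with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
Set $C_1=4RK(\rho_*)$ and $\lambda=\delta+4C_1h+(h/s)^{1/3}$, so that $\lambda\le3\le C_1$. Let $\bar v=(J^*J+\lambda^2I)^{-1}J^*f$. On $B_{\rho_*}$, minimality gives $\norm{J\bar v-f}^2+\lambda^2|\bar v|^2\le R^2\lambda^2$. As in \cite[Proposition~3.4]{FLLN}, we differentiate the normal equations:
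\[
  (J^*J+\lambda^2I)D\bar v[\xi]=(DJ[\xi])^*(f-J\bar v)+J^*\bigl(Df[\xi]-DJ[\xi]\bar v\bigr).
\]
Since $\norm{(J^*J+\lambda^2I)^{-1}J^*}\le1/(2\lambda)$, this shows $\norm{D\bar v}\le C_1/\lambda$. Composing $\bar v$ with the projection onto $B_{\rho_*}$ gives an $(R,C_1/\lambda)$-field with defect at most $R\lambda$.

Choose $1-\beta=4C_1h/\lambda\le1$ and $\eta^2=R^2\lambda^3/h\ge1/s$. Then $\varepsilon=2\sqrt{C_1}R\lambda\ge R\lambda$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Interpretation and discussion of the bounds}
For $\beta=0$, the bound \eqref{eq:main} is the familiar $\mathcal O(\eta+h)$. Memory reduces both terms: the first by the factor $\sqrt{1-\beta}$ and the second by the factor $1-\beta$. For fixed $\Lambda$ we may take $1-\beta\asymp h$, and the bound becomes $\mathcal O(\eta\sqrt h+h^2)$.

In this regime, \eqref{eq:v2} states that the root-mean-square velocity increment is $\mathcal O(h^{1/2})$. Temporal coherence, which is a hypothesis in \cite[Section~5.3]{RP}, is thus proved in mean square. If $\delta_w(\rho_*)=\mathcal O(h)$, then Euler DFI is first-order accurate with $\eta\asymp h^{1/2}$, as predicted there.

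By (S2), the sketch only has to resolve the Jacobian at the level $\eta$. The number $d$ is an upper bound for the effective dimension $\operatorname{tr}(J_k^*J_kM_k^{-1})$. It can be taken equal to that dimension, up to a factor two, when the latter is at least one and $\pi_k$ is an equal mixture of the uniform density and the normalized ridge leverage density. Suppose that $d\lesssim\eta^{-\gamma}$. An accuracy $\varepsilon\ge\delta_w(\rho_*)$ is then reached with $h\asymp\varepsilon^{1/2}$ and $\eta\asymp\varepsilon^{3/4}$, using
\[
  ns=\mathcal O\bigl(\varepsilon^{-1/2-3\gamma/4}\log(1/\varepsilon)\bigr)
\]
points in total. For $\beta=0$ the same theorem gives $\mathcal O(\varepsilon^{-1-\gamma}\log(1/\varepsilon))$. We do not claim that these $\gamma$-dependent counts are optimal.

\section{Lower bounds}\label{sec:lower}
Let $\mcP$ be the class of problems with the following properties, where the number $p$ of parameters is arbitrary:
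\begin{itemize}
\item $H=V=L^2([0,1))$ and $\Phi(\theta_0)=u(0)$;
\item Assumption~\ref{ass:reg} holds with $\ell=0$ and $K(\rho)=8(1+\rho)$, and $|\nabla_\theta\Phi(\theta)(x)|\le K(\rho)$ on $B_\rho$;
\item there is a $(2,1)$-field with zero defect on all of $\R^p$.
\end{itemize}
By Corollary~\ref{cor:rates}, look-ahead DFI with $\beta=1-4/n$ and $\eta^2=1/s$ has error $\mathcal O(n^{-2}+(ns)^{-1/2})$ uniformly on $\mcP$, for $n\ge4$ and with any prescribed probability less than one. In all the examples below, $F$ and $w$ are constant, and the functions of $x$ are step functions.

\subsection{A lower bound for all algorithms}
An \emph{$(n,s)$-algorithm} is given $p$ and $\theta_0$, and works in $n$ rounds. In each round it selects a parameter $\theta$ and $s$ points $x$, and receives $\Phi(\theta)(x)$, $\nabla_\theta\Phi(\theta)(x)$ and $f(\theta)(x)$. It then returns a parameter $\hat\theta$. Its choices are measurable and may be adaptive and randomized. Memory and computation are unrestricted.

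\begin{theorem}[Optimality]\label{thm:lower}
For all $n,s\ge1$ and every $(n,s)$-algorithm, there is a problem in $\mcP$, with $p=\mathcal O(n^3+ns)$, on which
\[
  \norm{\Phi(\hat\theta)-u(1)}\ge\max\Bigl\{\frac1{12(n+2)^2},\ \frac1{4\sqrt{ns+1}}\Bigr\}
\]
with probability at least $3/4$. The first bound holds even if the algorithm receives the entire functions $\Phi(\theta)$, $\nabla_\theta\Phi(\theta)$ and $f(\theta)$ in each round.
\end{theorem}

The first bound uses the chain quadratic of Nemirovsky and Nesterov \cite{Nem,Nes}, with randomly rotated links. Lower bounds for randomized quadratic minimization are known \cite{Sim,BHSW,Sha}, and conditioning on the explored subspaces is a standard device in that literature. We give a direct proof for the instance that we need.

\begin{proof}
It suffices to prove each of the two bounds for deterministic algorithms and a random problem. Averaging over the randomness of the algorithm then yields a fixed problem.

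\emph{The bound in $ns$.} Let $p=4(ns+1)$, and split $[0,1)$ into equal intervals $I_1,\dots,I_p$. Set $\Phi(\theta)=\sum_j\theta^{(j)}\one_{I_j}$ and $\theta_0=0$. Let $F\equiv\one_{I_i}$ with $i$ uniformly distributed. The $i$th coordinate vector $\mathbf e_i$ is a field with zero defect, and the error is $p^{-1/2}|\hat\theta-\mathbf e_i|$.

Run the algorithm with all values of $f$ reported as zero. It visits at most $ns$ intervals, and its output is within distance $\frac12$ of at most one coordinate vector. For each of the remaining indices, of which there are at least $3p/4$, this is the true run, and the error is at least $\frac12p^{-1/2}$.

\emph{The bound in $n$.} Let $L=n+2$ and $m=2L+8L^2$. Let $U_1,\dots,U_L$ be independent Haar-distributed orthogonal $m\times m$ matrices. Fix a unit vector $q_0\in\R^m$ and put $q_j=U_jq_{j-1}$. For $\theta=(z,y_1,\dots,y_L)\in\R\times(\R^m)^L$, set $y_0:=zq_0/\sqrt L$ and
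\[
  Q(\theta)=\sum_{j=1}^L|y_j-U_jy_{j-1}|^2,\qquad
  \Phi(\theta)=z\one_{[0,1/2)}+Q(\theta)\one_{[1/2,1)},\qquad F\equiv\one_{[0,1/2)} .
\]
Take $\theta_0=0$. The quadratic form $Q$ has Hessian of norm at most $8$. It is invariant under translation along $w=(1,q_1/\sqrt L,\dots,q_L/\sqrt L)$, so $J(\theta)w=f(\theta)$ for all $\theta$. Since $|w|=\sqrt2$, the problem belongs to $\mcP$.

We treat the output as a query in round $n+1$. For each query we reveal the vectors $U_jy_{j-1}$ and $U_j^\top y_j$ for $1\le j\le L$; these determine $Q$ and $\nabla Q$ at the query. Let $D_j^k$ be the span of the vectors $y_{j-1}$ and $U_j^\top y_j$ from the first $k$ rounds. Then $\dim D_j^k\le2k$, and the restriction of $U_j$ to $D_j^k$ has been revealed. Let $P_j^k$ be the orthogonal projection onto $D_j^k$.

Given the answers of the first $k$ rounds, the $U_j$ are independent, and each is uniformly distributed among the orthogonal matrices with the revealed restriction. This follows by induction on $k$. Indeed, the next query is determined by the earlier answers, each new answer involves a single $U_j$, and conditioning such a uniform matrix on the image or preimage of one more fixed vector preserves uniformity.

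Set $\omega_k=\E|P_{k+1}^kq_k|^2$, so that $\omega_0=0$. For $1\le k\le n+1$, condition on the answers of the first $k-1$ rounds and on all $U_j$ with $j\ne k$. This fixes $q_{k-1}$, $P_k^{k-1}$, the $k$th query, and hence also $P_{k+1}^k$. In the decomposition
\[
  q_k=U_kP_k^{k-1}q_{k-1}+U_k(I-P_k^{k-1})q_{k-1},
\]
the first term is fixed. The second is uniform on a sphere of radius at most one in a fixed subspace of dimension at least $m-2L$. The cross term has mean zero, and therefore
\[
  \omega_k\le\omega_{k-1}+\frac{2k}{m-2L}.
\]
Summing gives $\omega_{n+1}\le\frac18$. By Markov's inequality, $|P_{n+2}^{n+1}q_{n+1}|^2\le\frac12$ with probability at least $\frac34$.

Write $\hat\theta=(z,y_1,\dots,y_L)$ and $\kappa_j=y_j-zq_j/\sqrt L$. Since $y_{n+1}\in D_{n+2}^{n+1}$, on the above event we have $|\kappa_{n+1}|^2\ge z^2/(2L)$. On the other hand, $\kappa_0=0$ and $\kappa_j-U_j\kappa_{j-1}=y_j-U_jy_{j-1}$, so $|\kappa_{n+1}|^2\le L\,Q(\hat\theta)$. Thus $Q(\hat\theta)\ge z^2/(2L^2)$. The squared error is $\frac12\bigl((z-1)^2+Q(\hat\theta)^2\bigr)$. Considering the cases $z\le\frac12$ and $z>\frac12$ shows that the error is at least $1/(8\sqrt2L^2)\ge1/(12L^2)$.
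\end{proof}

\subsection{Lower bounds for methods without memory}
The Tikhonov velocity with parameter $\varepsilon$ minimizes $\norm{S(J(\theta)v-f(\theta))}^2+\varepsilon^2|v|^2$. For $\varepsilon=0$ we take the minimizer of least norm. The first part of the next proposition uses a spurious two-cycle, a well-known phenomenon for explicit Runge--Kutta methods \cite{Ise}.

\begin{proposition}[Limits of instantaneous velocity selection]\label{prop:memoryless}
Fix an explicit Runge--Kutta method with coefficients $a_{ij}$ and weights $b_i\ge0$, $\sum_ib_i=1$. Apply it to the Tikhonov velocity with $n$ equal steps. There is $c>0$, depending only on the method, such that the following hold for all $n,s\ge1$ and $\varepsilon\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On some problem in $\mcP$ with $p=2$, the final error is at least $c/n$, both without sketching and with uniform sampling.
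\item On some problem in $\mcP$ with $p=1$, if each stage uses $s$ independent uniform samples, the final error is at least $1/(4\sqrt{2s})$ with probability at least $3/4$.
\end{enumerate}
Moreover, a sampling error that persists as $h\to0$ is not specific to Tikhonov regularization.
\begin{enumerate}[label=\textup{(\roman*)},resume]
\item Consider any scheme $\theta_{k+1}=\theta_k+h\Psi_k(S_kJ(\theta_k),S_kf(\theta_k))$ with $s$ uniform samples per step and arbitrary functions $\Psi_k$. On some problem in $\mcP$ with $p=1$, its expected final error is at least $1/(2s+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\sigma=h/\lambda$, where $\lambda\ge1$ will depend only on the method. Consider the functions, constant in $x$,
\[
  \Phi(\theta)=\sigma\theta^{(1)}-\tfrac12(\theta^{(2)})^2,\qquad F\equiv\sigma .
\]
Uniform sampling is exact here, and $w=(1,0)$ has zero defect. Set $X=\theta^{(2)}/\sigma$, $\kappa=1+\varepsilon^2/\sigma^2$, and $g(X)=X/(\kappa+X^2)$. The Tikhonov velocity is $(1,-X)/(\kappa+X^2)$. A step from $X$ has stages $X_i=X-\lambda\sum_{j<i}a_{ij}g(X_j)$. It maps $X$ to
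\[
  T(X)=X-\lambda\sum_ib_ig(X_i),
\]
and it increases $\theta^{(1)}$ by $h\sum_ib_i/(\kappa+X_i^2)$. The stages and $T$ are odd continuous functions of $X$.

We will find $X^0\in[0,\lambda/4]$ with $T(X^0)=-X^0$ and with $\kappa+X_i^2\ge2$ at all stages of positive weight. For $\theta_0=(0,\sigma X^0)$ the problem then belongs to $\mcP$. Along the iteration $(\theta^{(2)})^2$ is constant, and $\theta^{(1)}$ increases by at most $\frac12$ in total. Since $u(1)-u(0)=\sigma$, the error is at least $\sigma/2=1/(2\lambda n)$.

If $\kappa\ge2$, take $X^0=0$. Now let $\kappa<2$. Put $A=\max_i\sum_j|a_{ij}|$ and $X^+=2+2\sqrt{A\lambda}$. For $X\ge X^+$, induction over the stages gives $X_i\ge X-2A\lambda/X\ge X/2\ge1$. The continuous function $\chi(X)=\min\{X_i:b_i>0\}$ vanishes at $0$. Hence there is $\bar X\in(0,X^+]$ with $\chi(\bar X)=1$ and $\chi\ge1$ on $[\bar X,\infty)$.

Let $b_{\min}$ be the smallest positive weight. At $\bar X$, all values $g(X_i)$ with $b_i>0$ are positive, and one of them equals $g(1)\ge\frac13$. Therefore
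\[
  T(\bar X)+\bar X\le4+4\sqrt{A\lambda}-\lambda b_{\min}/3,
\]
and we fix $\lambda$ so large that the right-hand side is negative. Since $|g|\le\frac12$, we also have $T(X)+X\ge2X-\lambda/2$ for all $X$. The intermediate value theorem gives $X^0\in(\bar X,\lambda/4]$ with $T(X^0)=-X^0$, and $\chi(X^0)\ge1$ as required.

(ii) Let $\Phi(\theta)=\theta\one_{[0,q)}$, $F\equiv\one_{[0,q)}$, $\theta_0=0$, and $q=1/(8s)$. Each stage velocity lies in $[0,1]$, and it vanishes unless a sample falls in $[0,q)$. Thus $\theta_n\ge0$ and $\E\theta_n\le sq=\frac18$. With probability at least $\frac34$ we have $\theta_n\le\frac12$, and then the error $\sqrt q\,|\theta_n-1|$ is at least $\sqrt q/2$.

(iii) Take the same $\Phi$ with $q\in[0,1]$, and $F\equiv\pm\one_{[0,q)}$. The sampled data depend only on the sign and on which samples fall in $[0,q)$. Hence $\E\theta_n=P_\pm(q)$ for polynomials $P_\pm$ of degree at most $s$, and $P_+(0)=P_-(0)$. Let $P=1-(P_+-P_-)/2$. For one of the two signs, the expected error is at least $\sqrt q\,|P(q)|$. The polynomial $xP(x^2)$ has degree at most $2s+1$ and derivative one at the origin. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2s+1)$. Take $q=x^2$ at a maximizing point $x$.
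\end{proof}

\section{Conclusions}
On the class $\mcP$, the minimax error with $n$ steps and $s$ points per step is of order $n^{-2}+(ns)^{-1/2}$, and look-ahead DFI attains it while carrying only the parameter and one velocity from step to step. An accuracy $\varepsilon$ costs $\mathcal O(\varepsilon^{-2})$ point evaluations, which may be spread over any number of steps between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$. The Tikhonov--Runge--Kutta methods of Proposition~\ref{prop:memoryless} need order $\varepsilon^{-1}$ steps and order $\varepsilon^{-3}$ point evaluations in the worst case.

The existence of a comparison field with small defect is an approximability assumption on the parametrization. We have not verified it for the networks used in the experiments of \cite{RP}, and we report no experiments of our own. The scheme is explicit, and stiffness of the equation can enter through $R$, $\Lambda$ and $K$. Optimal rates under spectral decay of the Jacobian, and in the setting of Corollary~\ref{cor:nolip}, are not determined here.

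\end{document}
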